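# On Step Lengths for Single-Rank Update Methods: Bounded Direct Updates Can Be Globalized, Bounded Inverse Updates Cannot

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which single-rank update methods for a system $F(x)=0$ can be made globally convergent by the choice of step lengths alone. Suppose the approximate Jacobian is updated by projections whose norms are bounded on average. Then one derivative-free rule, with steps of either sign, gives convergence from every initial matrix. We assume that $F$ is $C^1$ with nonsingular Jacobian on a compact level set slightly larger than that of the starting point, and we allow a null vector as search direction when the approximation is singular. Suppose instead that the approximate inverse is updated by projections with a given bound. Then every nonsingular linear system in two or more unknowns has an open set of starting data from which no step lengths lead to the root while keeping the residual below a prescribed multiple of its initial value. The first result covers Broyden's "good" method and the second his "bad" method. We also show that exact minimization of the residual can make the good method cycle on an analytic diffeomorphism of the plane.

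**1. Introduction.** Broyden [2] proposed two updates for solving $N$ equations $F(x)=0$ in $N$ unknowns. He found that the first worked and that the second tended to stall. Dennis [5] proved local convergence of the first, and argued heuristically that the difference between the two lies in how they respond to a short step. Our aim is to prove that such a difference exists, that it extends to two large classes of methods, and that no line search which keeps the residual under control can remove it.

Write $J$ for the Jacobian, $F_n=F(x_n)$, $s_n=x_{n+1}-x_n$ and $y_n=F_{n+1}-F_n$. A single-rank method chooses a real step length $\gamma_n\ne0$ and a vector $d_n$, and sets

$$s_n=-\gamma_nH_nF_n, \tag{1}$$

$$H_{n+1}=H_n+(s_n-H_ny_n)\,d_n^T/d_n^Ty_n. \tag{2}$$

In terms of $B_n=H_n^{-1}$ and $v_n=B_n^Td_n$, the update reads

$$B_{n+1}=B_n+(y_n-B_ns_n)\,v_n^T/v_n^Ts_n. \tag{3}$$

Each form involves a projection of rank one. Their Euclidean norms are

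$$q_n=\frac{\|v_n\|\,\|s_n\|}{|v_n^Ts_n|},\qquad q_n^*=\frac{\|d_n\|\,\|y_n\|}{|d_n^Ty_n|}.$$

We call these the *direct* and the *inverse quotient*. The direct quotient is the one introduced in [5]. Broyden's first method has $v_n=s_n$ and $q_n=1$, and his second has $d_n=y_n$ and $q_n^*=1$. The column-updating method [12] has $q_n\le N^{1/2}$, and the inverse column-updating method [14] has $q_n^*\le N^{1/2}$.

The standard local theory does not separate Broyden's two methods, since both converge superlinearly from good starting data [4]. See [8] and [13] for discussions of their relative merits, and [6] for their use with line searches on linear systems.

Several global results are known for the first method. Powell [17] and Moré and Trangenstein [16] embed it in hybrid algorithms. The work closest to ours is that of Griewank [7] and of Li and Fukushima [11], who obtain global and superlinear convergence with derivative-free line searches. Their proofs rely on the update being a least change in a fixed norm. The error bound in [5] similarly requires $\prod q_n$ to be bounded. Neither property follows from a bound on $q_n$, and the convergence theory of column updating surveyed in [13] uses restarts in general dimension.

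In Sections 2 and 3 we dispense with any bound on the error $B_n-J(x_n)$. Theorem 1 gives global convergence, under the assumptions in the abstract, whenever the *averages* of $q_n$ are bounded. It gives no rate, although the same step rule is superlinear for Broyden's first method when $J$ is Lipschitz at the root. Growth of $q_n$ like $\log^2n$ can already defeat every step rule that keeps the residual below a prescribed bound.

Section 4 shows that a bound on $q_n^*$ has the opposite effect. On every nonsingular linear system with $N\ge2$ there is an open set of starting data that traps the iterates for all such step rules. The same happens when any fixed positive proportion of the second update is mixed into the first. Section 5 shows that exact minimization of the residual cannot replace our step rule, even for the first method. Sections 4 and 5 do not depend on Section 2.

**2. A Trace Argument.** We will see that a long run of short steps with poor search directions produces a matrix whose trace grows linearly while none of its eigenvalues does. This section contains the algebra that rules this out. The first lemma is a case of Brauer's theorem [1].

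LEMMA 1. *If $Cu=0$ and $v^Tu=1$, then $\operatorname{tr}(C+uv^T)^j=\operatorname{tr}C^j+1$ for every $j\ge1$.*

*Proof.* In a basis that begins with $u$, both matrices are block upper triangular with the same lower right block. Their upper left entries are $1$ and $0$.

LEMMA 2. *Given $N$ and $Q\ge1$, there is an $\epsilon>0$ for which no integer $L\ge1/\epsilon$, $N\times N$ matrices $C_0,\dots,C_L$, unit vectors $u_k$ and vectors $v_k$ $(0\le k<L)$ satisfy all of*

$$C_ku_k=0,\qquad v_k^Tu_k=1,\qquad \|C_{k+1}-C_k-u_kv_k^T\|\le\epsilon\|v_k\|,$$

$$\sum_{k<L}\|v_k\|\le QL,\qquad \|C_0\|\le\epsilon L.$$

*Proof.* Suppose that such data exist for arbitrarily small $\epsilon\le1$. All the matrices $C_k$ and $C_k+u_kv_k^T$ have norm at most $3QL$. For matrices $X,Y$ of norm at most $R$,

$$|\operatorname{tr}X^j-\operatorname{tr}Y^j|\le NjR^{j-1}\|X-Y\|.$$

Apply this to $C_{k+1}$ and $C_k+u_kv_k^T$, use Lemma 1, and sum over $k$. The result is

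$$|\operatorname{tr}C_L^j-L|\le N(\epsilon L)^j+Nj(3QL)^{j-1}\epsilon QL.$$

Thus $\operatorname{tr}(C_L/L)^j=L^{1-j}+O(\epsilon)$ for each fixed $j$.

As $\epsilon\to0$ we have $L\to\infty$, and the bounded matrices $C_L/L$ have a limit point $A$. It satisfies

$$\operatorname{tr}A=1,\qquad \operatorname{tr}A^j=0\quad(j\ge2).$$

Every positive power of $A^2$ has trace zero, so $A^2$ is nilpotent. Then $A$ is nilpotent, which contradicts $\operatorname{tr}A=1$.

**3. A Step Rule for Direct Updates.** A choice of step length cannot always keep $B_n$ nonsingular. For example, on a linear system Broyden's $B_1$ does not depend on $\gamma_0$. We therefore write the method in a form that needs no inverse.

If $F_n\ne0$, let $u_n$ be a unit vector such that $B_nu_n$ is a multiple, possibly zero, of $F_n$. Such a vector exists because this amounts to $N-1$ homogeneous linear conditions. Choose $t_n\ne0$ and a vector $v_n$ with $v_n^Tu_n=1$, and put

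$$x_{n+1}=x_n+t_nu_n,\qquad B_{n+1}=B_n+(y_n/t_n-B_nu_n)\,v_n^T. \tag{4}$$

Then $q_n=\|v_n\|$. When $B_n$ is nonsingular, (4) is the same as (1) and (3). The vector $v_n$ may depend in any way on the run so far, including $t_n$ and $y_n$. The run stops if it reaches a root.

*The step rule.* Fix $\Lambda>1$ and positive numbers $\sigma_n$ with $\prod(1+\sigma_n)\le\Lambda$. The iterations are grouped into consecutive *phases*. Each phase has a trial length $\Delta$, initially $1$. A phase that begins at index $m$ is allotted

$$L=\big\lceil(1+m+\|B_m\|)/\Delta\big\rceil$$

iterations. At iteration $n$, take the first of the following steps that applies. Points outside the domain of $F$ are rejected.

(i) *Full step.* If $B_nu_n\ne0$, define $t$ by $tB_nu_n=-F_n$. Accept it if $|t|\le\|F_n\|^{1/2}$ and $\|F(x_n+tu_n)\|\le\frac12\|F_n\|$.

(ii) *Trial step.* Accept $t=\Delta$ or $t=-\Delta$ if $\|F(x_n+tu_n)\|\le\|F_n\|-\Delta^2$.

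(iii) *Short step.* Take any $t$ such that

$$0<|t|\le\frac{2^{-n}\Delta}{1+\|B_n\|},\qquad \|F(x_n+tu_n)\|\le(1+\sigma_n)\|F_n\|.$$

A full or trial step ends the phase and leaves $\Delta$ unchanged. After $L$ short steps the phase *expires* and $\Delta$ is halved.

A short step can be found by finitely many halvings. It can be made to decrease $\|F\|$ unless the derivative of $\|F\|$ along $u_n$ is exactly zero. The test in (ii) is borrowed from direct search [10]. The test of the full step and the summable tolerances follow [11]. The rule uses no derivatives and no constants of the problem or of the update.

THEOREM 1. *Let $F$ be continuously differentiable on an open set $D\subset\mathbb R^N$ containing $x_0$. Suppose that*

$$\Omega=\{x\in D:\|F(x)\|\le\Lambda\|F(x_0)\|\}$$

*is compact and that $J$ is nonsingular on $\Omega$. Let $B_0$ be any matrix, and run (4) with the step rule above. If*

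$$q_0+\dots+q_{n-1}\le Qn\qquad(n\ge1) \tag{5}$$

*for some $Q$, then the iterates stay in $\Omega$ and either reach a root of $F$ or converge to one.*

*Proof.* Every step satisfies $\|F_{n+1}\|\le(1+\sigma_n)\|F_n\|$, so $x_n\in\Omega$. Assume that the run is infinite. Since $\sum\sigma_n<\infty$, the sequence $\|F_n\|$ converges. Suppose that its limit is positive, so that $\mu=\inf\|F_n\|>0$.

We claim that only finitely many phases expire. If not, consider the expiring phases, along which $\Delta\to0$. Let such a phase consist of the iterations $m\le n<m+L$. In what follows, $o(1)$ and $O(\cdot)$ refer to $\Delta\to0$ and are uniform in these $n$.

The set $\{x\in\Omega:\|F(x)\|\ge\mu\}$ has a compact neighborhood in $D$ on which $F\ne0$. On that neighborhood $J$ and the gradient of $\|F\|$ are uniformly continuous, and

$$\Pi(x)=I-F(x)F(x)^T/\|F(x)\|^2$$

has a bounded derivative. For small $\Delta$ the neighborhood contains the segments $x_n+tu_n$, $|t|\le\Delta$.

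All points of the phase lie within $2\Delta$ of $x_m$. With $A=J(x_m)$, it follows that

$$J(x_n)=A+o(1),\qquad y_n/t_n=Au_n+o(1).$$

Both trial steps were rejected at iteration $n$. Expanding $\|F(x_n\pm\Delta u_n)\|$ to first order gives

$$|F_n^TJ(x_n)u_n|/\|F_n\|\le\Delta+o(1).$$

Writing $\Pi_n=\Pi(x_n)$ and using the boundedness of $J^{-1}$ on $\Omega$, we obtain

$$A^{-1}\Pi_ny_n/t_n=u_n+o(1). \tag{6}$$

Now put $C_n=A^{-1}\Pi_nB_n$. Since $B_nu_n$ is a multiple of $F_n$, we have $C_nu_n=0$. By (4),

$$C_{n+1}-C_n=A^{-1}\Pi_n(y_n/t_n)v_n^T+A^{-1}(\Pi_{n+1}-\Pi_n)B_{n+1}.$$

Here $\|\Pi_{n+1}-\Pi_n\|=O(|t_n|)$. Also $\|B_{n+1}\|=O(q_n(1+\|B_n\|))$, because $q_n\ge1$. The bound on a short step therefore makes the last term $O(\Delta q_n)$. Together with (6), this gives

$$\|C_{n+1}-C_n-u_nv_n^T\|=o(1)\,\|v_n\|.$$

By the definition of $L$, we have $L\ge1/\Delta$, $\|C_m\|=O(\Delta L)$ and $m\le L$. By (5), the sum of $\|v_n\|$ over the phase is at most $Q(m+L)\le2QL$. For small $\Delta$ this contradicts Lemma 2, and the claim is proved.

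Thus $\Delta$ is eventually constant, and every later phase ends with a full or trial step. Each such step reduces $\|F\|$ by at least $\min(\mu/2,\Delta^2)$. This is impossible, since $\|F_n\|$ converges. Hence $F_n\to0$.

The roots in $\Omega$ are isolated, so there are finitely many, and the distance from $x_n$ to the set of them tends to zero. Every step satisfies $|t_n|\le\max(\|F_n\|^{1/2},2^{-n})$, so $t_n\to0$. Therefore $x_n$ converges to one root.

In particular, the column-updating method in the form (4) needs neither restarts nor extra search directions in order to converge globally.

For Broyden's first method the rule ends by taking $\gamma_n=1$, as was recommended in [5]. The proof of this follows the pattern of [11] and [16]. It rests on the standard identity for the Frobenius norm,

$$\|B_{n+1}-A\|_F^2=\|B_n-A\|_F^2-\|(B_n-A)u_n\|^2+\|y_n/t_n-Au_n\|^2, \tag{7}$$

which holds for every matrix $A$ when $v_n=u_n$.

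THEOREM 2. *In Theorem 1, let $v_n=u_n$, and let the run be infinite with limit $x^*$. If $\|J(x)-J(x^*)\|=O(\|x-x^*\|)$, then all but finitely many steps are full, and $\|x_{n+1}-x^*\|/\|x_n-x^*\|\to0$.*

*Proof.* Let $A=J(x^*)$ and $a_n=\|(B_n-A)u_n\|$. The last term of (7) tends to zero, so the averages of $a_n^2$ tend to zero.

When $a_n\le1/(2\|A^{-1}\|)$, the number $t$ in (i) is defined and is $O(\|F_n\|)$. Moreover,

$$F(x_n+tu_n)=-t(B_n-A)u_n+o(|t|). \tag{8}$$

So the full step is accepted whenever $n$ is large and $a_n$ is below a fixed threshold. These indices have density one. Hence $\|F_n\|$, and with it $\|x_n-x^*\|$, decays at least geometrically.

The last term of (7) is then summable, so $a_n\to0$. Both assertions now follow from (8).

Hypothesis (5) cannot be weakened by much.

THEOREM 3. *Let $F(x)=x$ on $\mathbb R^2$ and let $\Lambda\ge1$. There are starting data and a rule for $v_n$ with the following property. Every run with $\|F_n\|\le\Lambda\|F_0\|$ for all $n$ has nonsingular $B_n$, $q_n=O(\log^2n)$, and $\|F_n\|\ge\frac12\|F_0\|>0$.*

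*Proof.* Let $W_n=(n+n_0)\log^2(n+n_0)$, with $n_0$ so large that $\sum2/W_n\le1/(4\Lambda)$. Write $x_n=(\xi_n,\zeta_n)^T$. Start from $x_0=(0,1)^T$, $m_0=0$, $c_0=1$. We maintain

$$B_n=\begin{pmatrix}1-W_nm_n&W_n\\0&1\end{pmatrix},\qquad \zeta_n=c_n+m_n\xi_n,$$

together with $0<m_j-m_{j+1}\le2/W_j$ and $|c_{j+1}-c_j|\le2\Lambda/W_j$ for $j<n$.

These bounds give $-1/(4\Lambda)\le m_n\le0$ and $c_n\ge\frac34$. Hence $\det B_n\ge1$ and $\zeta_n\ge\frac12$, and $r_n=\xi_n/\zeta_n$ satisfies $|r_n|\le2\Lambda$.

The search direction is $p=(1,m_{n+1})^T$, where $1+W_n(m_{n+1}-m_n)=r_nm_{n+1}$. Since $W_n\ge8\Lambda$,

$$0<m_n-m_{n+1}=\frac{1-r_nm_n}{W_n-r_n}\le\frac2{W_n}.$$

The search line has intercept $c_{n+1}=c_n+(m_n-m_{n+1})\xi_n$, which satisfies the required bound.

The prescribed matrix $B_{n+1}$ equals $B_n+(p-B_np)v^T$, where $v^Tp=1$ and the second component of $v$ is $(W_{n+1}-W_n)/(1-r_nm_{n+1})$. This is an update of the form (3), with $q_n=O(1+W_{n+1}-W_n)=O(\log^2n)$.

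**4. Traps for Inverse Updates.** Until the last result of this section, $F(x)=J(x-x^*)$ with $J$ constant and nonsingular, and $N\ge2$. We use (1) and (2), which make sense even if $H_n$ is singular. Runs may be finite or infinite.

Dennis [5, Section 4] observed that the search direction repeats when $d_n^TF_n=0$. We show that near certain singular matrices the changes of direction decay geometrically, whatever the step lengths. The iterates then remain near one line that misses the root.

Put

$$M_n=JH_n,\qquad E_n=M_n-I,\qquad w_n=M_nF_n,\qquad e_n=w_n/\|w_n\|,\qquad P_n=I-e_ne_n^T.$$

Then $y_n=-\gamma_nw_n$. Normalize $d_n$ by $d_n^Te_n=1$, so that $\|d_n\|=q_n^*$. Equations (1) and (2) give

$$E_{n+1}=E_n-E_ne_nd_n^T,\qquad E_{n+1}e_n=0,\qquad P_nF_{n+1}=P_nF_n, \tag{9}$$

$$w_{n+1}=(1-\gamma_n)w_n-(d_n^TF_n)E_ne_n.$$

The sine of the angle between $e_n$ and $e_{n+1}$ is therefore

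$$\delta_n=\|P_{n+1}-P_n\|=\|P_ne_{n+1}\|=\frac{|d_n^TF_n|\;\|P_nE_ne_n\|}{\|w_{n+1}\|}. \tag{10}$$

LEMMA 3. *Let $Q,\Lambda\ge1$, $\beta=(Q^2-1)^{1/2}$ and $\tau=(\Lambda^2-1)^{1/2}$. Let $K,a,\alpha_0,\eta$ be positive, with*

$$\alpha_0>\tau+a(\beta+\tau). \tag{11}$$

*There is an $\epsilon>0$, depending only on these numbers and not on $N$, with the following property. Let $e,f$ be orthonormal, let $P=I-ee^T$, and let $M$ satisfy*

$$Me=e,\qquad Mf=\alpha e\ \text{ with }\alpha\ge\alpha_0,\qquad \|M\|\le K,\qquad \|P(M-I)\|\le a.$$

*Consider a run with $\|F_0-f\|\le\epsilon$, $\|M_0-M\|\le\epsilon$, and $\|F_n\|\le\Lambda+\epsilon$ for all $n$. Suppose that $q_n^*\le Q$ whenever*

$$w_n\ne0,\qquad \|M_n-M\|\le\eta,\qquad \|e_n-e\|\le\eta. \tag{12}$$

*Then (12) holds for every $n$, and $\|F_n\|\ge1-\eta$.*

*Proof.* By (11) we may fix $\kappa$ with $a(\beta+\tau)/(\alpha_0-\tau)<\kappa<1$. Here $o(1)$ and $O(\epsilon)$ refer to $\epsilon\to0$. Their bounds depend only on the listed numbers, and in particular not on $n$.

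Initially $w_0=\alpha e+O(\epsilon)$. Hence

$$e_0=e+O(\epsilon),\qquad E_0e_0=O(\epsilon),\qquad P_0F_0=f+O(\epsilon),$$

and (12) holds at index $0$. Assume that (12) holds at the indices $0,\dots,n$, and that

$$\delta_j\le\epsilon^{1/2}\kappa^j\qquad(j<n). \tag{13}$$

Then $q_j^*\le Q$ for $j\le n$. Also $\sum_{j<n}\delta_j=o(1)$, so $P_n=P+o(1)$.

For $1\le j\le n$, (9) gives $E_je_j=E_jP_{j-1}e_j$. Consequently

$$\|E_{j+1}-E_j\|\le Q\delta_{j-1}\|E_j\|,$$

while $\|E_1-E_0\|=O(\epsilon)$. Since $\prod_{j<n}(1+Q\delta_j)=1+o(1)$, it follows that $M_j=M+o(1)$ for $j\le n+1$.

Again by (9), $P_jF_j-P_{j-1}F_{j-1}=(P_j-P_{j-1})F_j$. Summing over $j$ gives

$$P_nF_{n+1}=P_nF_n=f+o(1). \tag{14}$$

Both $F_n$ and $F_{n+1}$ have norm at most $\Lambda+\epsilon$. Each of them therefore has the form $f+te+o(1)$ with $|t|\le\tau$. Applying $M_{n+1}$ to $F_{n+1}$, we find $w_{n+1}=(\alpha+t)e+o(1)$. Thus

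$$\|w_{n+1}\|\ge\alpha_0-\tau-o(1),\qquad e_{n+1}=e+o(1),$$

and (12) holds at index $n+1$.

The vector $d_n-e_n$ is orthogonal to $e_n$ and has norm at most $\beta$. Hence $|d_n^TF_n|\le\tau+\beta+o(1)$. If $n=0$, then (10) gives $\delta_0=O(\epsilon)\le\epsilon^{1/2}$. If $n\ge1$, then

$$\|P_nE_ne_n\|\le\|P_nE_n\|\,\delta_{n-1}\le(a+o(1))\,\delta_{n-1},$$

and (10) gives $\delta_n\le\kappa\delta_{n-1}$. This extends (13) and completes the induction. The lower bound on $\|F_n\|$ follows from (14).

THEOREM 4. *Let $F$ be any nonsingular linear system with $N\ge2$, let $\Lambda\ge1$, and let $0<\eta<1$. Consider either*

(a) *all updates (2) with $q_n^*\le Q$, for a given $Q\ge1$; or*

(b) *the update in which $H_{n+1}$ is $\theta$ times the result of Broyden's first update plus $1-\theta$ times that of his second, for a given $\theta\in[0,1)$.*

*There is a nonempty open set of pairs $(x_0,H_0)$, with $F_0\ne0$ and $H_0$ nonsingular, such that every choice of step lengths with $\|F_n\|\le\Lambda\|F_0\|$ for all $n$ gives*

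$$\|F_n\|\ge(1-\eta)\|F_0\|\qquad\text{for all }n.$$

*Proof.* Take orthonormal $e,f$ and let $M=e(e+\alpha f)^T$. Then $Me=e$, $Mf=\alpha e$ and $P(M-I)=-P$. We may use $a=1$ and $\alpha_0=\alpha$, and (11) becomes

$$\alpha>\beta+2\tau. \tag{15}$$

In case (a), choose any such $\alpha$.

In case (b), the update has the form (2) with

$$d_n=\theta\,\frac{H_n^Tp_n}{p_n^TH_ne_n}+(1-\theta)e_n,\qquad p_n=J^{-1}e_n.$$

This is a continuous function of $(M_n,e_n)$ near $(M,e)$, where its value is $e+\theta\alpha f$. Choose $\alpha$ so large that (15) holds with $\beta=\theta\alpha+1$, and put $Q=(1+\beta^2)^{1/2}$. Then $q_n^*\le Q$ throughout a neighborhood of $(M,e)$.

Apply Lemma 3 with a tolerance of at most $\eta/2$. In case (b), take it small enough for (12) to imply $q_n^*\le Q$. We may assume $\epsilon\le\eta/2$. The required open set is

$$\|F_0-f\|<\epsilon/\Lambda,\qquad \|JH_0-M\|<\epsilon,\qquad \det H_0\ne0.$$

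Indeed, on this set $\|F_n\|\le\Lambda+\epsilon$, and the lemma gives $\|F_n\|\ge1-\eta/2\ge(1-\eta)\|F_0\|$.

At the matrix $M$ of this proof, Broyden's first method has $\beta=\alpha$. For $\Lambda=1$ it therefore lies exactly on the boundary of (15).

The matrices $H_0$ just constructed are nearly singular. For Broyden's second method, well-conditioned matrices are trapped too.

THEOREM 5. *Given $K\ge1$ and $0<\eta<1$, there is a $c>0$, independent of $N$, with the following property. Let $F$ be a nonsingular linear system, let $JH_0$ and its inverse have norm at most $K$, and let $F_0\ne0$ satisfy*

$$|F_0^TJH_0F_0|\le c\|F_0\|^2. \tag{16}$$

*Then every run of Broyden's second method with $\|F_n\|\le(1+c)\|F_0\|$ for all $n$ has $\|F_n\|\ge(1-\eta)\|F_0\|$ for all $n$.*

*Proof.* Scale so that $\|F_0\|=1$, and let $o(1)$ refer to $c\to0$. Put $e=e_0$ and $f=P_0F_0/\|P_0F_0\|$. Since $|e^TF_0|\le Kc$, we have $f=F_0+o(1)$. From $P_0F_1=P_0F_0$ and $\|F_1\|\le1+c$, we get $F_1=f+o(1)$.

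The second method gives $M_1=I+E_0P_0$. Thus $M_1e=e$ and $M_1f=M_0f=w_0+o(1)$. The matrix

$$M=M_1-P_0M_1ff^T$$

satisfies $M=M_1+o(1)$, $Me=e$, and $Mf=\alpha e$ with $\alpha=\|w_0\|+o(1)$. For small $c$ we have $\alpha\ge1/(2K)$ and $\|M\|\le K+3$.

Now apply Lemma 3 from index $1$, with $Q=\Lambda=1$. Then $\beta=\tau=0$, so (11) holds.

If the quadratic form of $JH_0$ is not definite, then (16) holds on an open cone of initial residuals. This cone can contain most directions. For $f$ uniformly distributed on the unit sphere, the mean of $(f^TM_0f)^2$ is at most $(\operatorname{tr}M_0/N)^2+2K^2/N$. So if $\operatorname{tr}JH_0=0$, the proportion of directions that violate (16) is at most $2K^2/(c^2N)$.

On a nonlinear system, an exact initial Jacobian does not protect the second method.

COROLLARY. *For $N\ge2$ there are a $C^\infty$ diffeomorphism $F$ of $\mathbb R^N$ and a nonempty open set of points $x_0$ with the following property. With $H_0=J(x_0)^{-1}$, the step $\gamma_0=1$ gives $0<\|F_1\|<\frac12\|F_0\|$. After this step, every continuation of Broyden's second method with nonincreasing residual has $\|F_n\|\ge\frac12\|F_1\|$.*

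*Proof.* Let $i_1,i_2$ be coordinate vectors, $M=I+2i_1i_2^T$ and $g=i_1-i_2$. Then $Mi_1=i_1$ and $g^TMg=0$. For small $h>0$ put $H=M-hgi_1^T$.

The eigenvalues of $H$ are near $1$, so $H^{-1}=\exp Z$ for a real matrix $Z$. Let $F$ be the time-one map of a smooth vector field that equals $Z(x-i_1)$ near $i_1$ and vanishes for $\|x-i_1\|\ge\frac14$. Then $F(i_1)=i_1$ and $J(i_1)=H^{-1}$. Also $F(x)=x$ wherever $\|x\|<\frac34$ or $\|F(x)\|<\frac34$.

From $x_0=i_1$ we obtain $x_1=F_1=hg$, and $H_1\to M$ as $h\to0$. For small $h$, the hypotheses of Theorem 5 hold strictly at index $1$, with $K=3$ and $\eta=\frac12$. By continuity they hold for all $x_0$ near $i_1$.

**5. Exact Minimization of the Residual.** The step length considered in [5] is the one that minimizes $\|F(x_n-\gamma H_nF_n)\|$. On linear systems this choice works for the first method from every $B_0$, as long as the steps are nonzero. Indeed, $\|F_{n+1}\|/\|F_n\|$ is then the sine of the angle between $Ju_n$ and $F_n$, which is at most $\|J^{-1}\|\,\|(B_n-J)u_n\|$. The linear case of (7), which goes back to [3], and the inequality of the means give

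$$\|F_n\|\le\big(\|J^{-1}\|\,\|B_0-J\|_F/\sqrt n\,\big)^n\|F_0\|.$$

One might therefore hope to use exact minimization in Theorem 1. The next theorem shows that this is not possible. Examples of cycling in minimization algorithms were given by Powell [18] and Mascarenhas [15].

THEOREM 6. *Let*

$$F(\xi,\zeta)=(\xi e^{\omega},\,3\omega)^T,\qquad \omega=\zeta+\tfrac12(1-\xi^2).$$

*This is an analytic diffeomorphism of $\mathbb R^2$. There is an infinite run of Broyden's first method in which every $B_n$ is nonsingular, every $x_{n+1}$ is the unique global minimizer of $\|F\|$ on the search line, and $\|F_n\|$ decreases strictly to $1$. The iterates approach $(1,0)$ and $(-1,0)$ alternately.*

*Proof.* One inverts $F$ by solving in turn for $\omega$, $\xi$ and $\zeta$. Let $\phi=\|F\|^2$. On the line $\zeta=0$ we have $\omega\le\frac12$ and

$$\phi=(1-2\omega)e^{2\omega}+9\omega^2,\qquad d\phi/d\omega=\omega(18-4e^{2\omega}).$$

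So the minimum on this line is $1$. It is attained only at $\xi=\pm1$, where $\phi_{\xi\xi}=14$. Every nearby line therefore has two local minimizers $z_\pm$ near $(\pm1,0)$, which depend analytically on the line. Since $\phi\ge9\omega^2$, each of its global minimizers is one of these two.

Describe such a line by its heights $p$ at $\xi=1$ and $r$ at $\xi=-1$. Its slope is $m=(p-r)/2$. Let $\doteq$ denote equality up to terms of second order. The gradient of $\phi$ at $(\pm1,0)$ is $(0,2)$, so

$$\phi(z_+)\doteq1+2p,\qquad \phi(z_-)\doteq1+2r. \tag{17}$$

Along the line,

$$d\phi/d\xi=2\xi e^{2\omega}(1+m\xi-\xi^2)+18\omega(m-\xi).$$

At $\xi=1+h$ we have $\omega\doteq p-h$ and $d\phi/d\xi\doteq2m-4h-18\omega$. The value of $\omega$ at $z_+$ is thus

$$\omega_+\doteq-(3p+r)/14.$$

We now define a *state* $(p,r,\rho,b)$, with $p,r,\rho$ small and $b$ near $b^*=(0,-15/7)^T$. Let $z$ be the point of the line near $(-1,0)$ at which $\omega=\rho$. The state represents the current point $z_+$, together with the matrix $B$ that has second column $b$ and satisfies

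$$B(z_+-z)=F(z_+)-F(z).$$

This matrix is near $\operatorname{diag}(1,-15/7)$, so it is nonsingular.

The next search line passes through $z_+$ with slope $m+\ell$, where $B(1,m)^T+\ell b$ is parallel to $F(z_+)$. Hence

$$\ell=-\frac{\det\big(B(1,m)^T,\,F(z_+)\big)}{\det\big(b,\,F(z_+)\big)}\doteq-\frac{\frac32(\omega_++\rho)}{15/7}=-\tfrac7{10}(\omega_++\rho).$$

Move to the local minimizer of this new line near $(-1,0)$, and apply Broyden's update. The change in $b$ is $(y-Bs)s_2/\|s\|^2$, where $s_2$ is the second component of the step. This change is of second order, because both $y-Bs$ and $s_2$ vanish at the state $(0,0,0,b^*)$.

Finally, reflect by $S=\operatorname{diag}(-1,1)$. Since $F(Sx)=SF(x)$, the method commutes with $(x,B)\mapsto(Sx,SBS)$. The result is a new state. We have thus defined an analytic map $T$ of states that fixes $(0,0,0,b^*)$, and its orbits give runs of the method when the reflections are undone.

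To first order, $T$ sends $(p,r,\rho,b)$ to $(r-2\ell,\,p,\,\omega_+,\,Sb)$. Its derivative is the direct sum of $S$ and

$$\begin{pmatrix}-3/10&9/10&7/5\\1&0&0\\-3/14&-1/14&0\end{pmatrix}.$$

This matrix has eigenvalues $-1$, $\frac12$ and $\frac15$. An eigenvector for $\frac15$ is $(7,35,-20)^T$.

We use the following case of the strong stable manifold theorem [9, Section 5]. Suppose that the derivative of a smooth local diffeomorphism at a fixed point has a simple eigenvalue in $(0,1)$ that is smaller in modulus than all the others. Then there is a $C^1$ curve through the fixed point, tangent to the eigenvector, each half of which is mapped into itself and attracted to the fixed point.

Take an orbit of $T$ on the half where $p>0$, close to the fixed point. Along it $r/p$ is close to $5$, and the terms of second order are $O(p^2)$. By (17), $\phi(z_+)<\phi(z_-)$ at every state of the orbit. Each iterate is therefore the unique global minimizer on its search line. That line contains the preceding iterate, so the residual decreases strictly. The remaining assertions follow from the convergence of the orbit.

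**6. Concluding Remarks.** Formulas (2) and (3) are mirror images, but the step (1) treats them differently. It makes $B_nu_n$ parallel to the residual. When the residual is projected out, the correction in (4) no longer contains $B_n$. Under (5), the projected matrix therefore grows at most linearly during a run of short steps, and Lemma 2 forces a useful direction to appear. A bound on the inverse quotient gives no such control.

Theorem 4 is consistent with the local convergence of the second method, since its starting matrices are far from $J^{-1}$. It does not exclude remedies that use restarts, additional directions, or residuals above the prescribed bound.

Theorem 1 gives no rate, because the length allotted to a phase grows with $\|B_m\|$. We have not determined the best possible rate for general bounded $q_n$, nor the exact threshold between (5) and the growth in Theorem 3.
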